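# Storage capacity and fragility of multimodular networks for semantic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze, neuron by neuron, a memory made of modules of $n$ neurons. Each module stores $S$ distributed features, with $n^{\kappa}\le S\le n^{1/2-\kappa}$, and each neuron receives one synapse from each of $c$ other modules. We first study a Hebbian network of rectified-quadratic neurons, tuned to within $n^{-1/4}$ of a local instability, whose long-range pathway has a fixed dead zone and a fixed saturation level. We prove that its autonomous dynamics completes concepts from partial cues, with local basin boundaries supplying the threshold $U$ of the sparse Potts model. For fixed sparseness $a<1$, completion has a sharp capacity $U^2cS^2/(2a\ln S)$. We then show that such a capacity forces fragility. Let $a=1$ and $c\ge S$. Allow any long-range learning rule, and any local dynamics independent of the concepts and of the features of the other modules. If recall must tolerate input perturbations of relative size $\delta$, with $S^{-1/4}\,\mathrm{polylog}\,n\le\delta\le1$, the optimal capacity is $c/\delta^2$ up to logarithmic factors.

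## I. Introduction

In two-level models of the cortex, short-range synapses store features as attractors of local modules, and long-range synapses bind features into concepts [1]. O'Kane and Treves [2] found that the capacity of such a network is of the order of the number of synapses per neuron. Kropff and Treves [3] replaced each module by a Potts unit [4] with $S$ active states and a quiescent one. They obtained the much larger scaling $cS^2/[a\ln(S/a)]$, where $c$ is the number of afferent modules and $a$ is the fraction of modules active in a concept.

The second estimate relies on a threshold inserted by hand. Its authors suggested that the boundary of a local basin of attraction could play this role, and left the test to a study of the complete network. Two questions follow. Can a network of neurons reach the Potts capacity through that mechanism? And what separates it from the networks that obey the smaller estimate?

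We answer both for wiring with one synapse per neuron per afferent module, and $S$ polynomially smaller than $\sqrt n$. Theorem 1 shows that the mechanism works in a specific Hebbian network whose modules are nearly critical. Its features overlap extensively, and it has no clock, reset or winner-take-all circuit. Its long-range pathway has two fixed nonlinearities, neither of which affects the threshold or the capacity. Theorem 2, for $a=1$, shows that sensitivity to small inputs is unavoidable. If concepts are stored only in long-range synapses, a module with a fixed tolerance to input perturbations recalls no more concepts than a single neuron does, up to logarithms, whatever the learning rule.

The closest earlier study is that of Naim, Boboeva, Kang and Treves [5]. They relate the multimodular and Potts Hamiltonians by averaging over the wiring, and give an approximate correspondence for the dynamics. Other multimodular models use sparse global activity [6], binary synapses with very sparse codes [7], or built-in local competition [8].

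Our methods also have precedents. Reducing weakly coupled modules near a bifurcation to normal forms is the approach of Hoppensteadt and Izhikevich [9]. Here the number of critical modes diverges, and we control them by leave-one-out comparisons of trajectories, as in [10]. Theorem 2 is related in spirit to Gardner's capacity at large margin [11] and to the law of robustness of Bubeck and Sellke [12]. Its proof uses Marton's sequential coupling [13].

Section II defines the network. Section III gives a heuristic account and states the theorems. Section IV analyzes one module, Section V the whole network, and Section VI proves the bound for arbitrary learning rules.

## II. The complete network

Fix $\kappa>0$, a global sparseness $a\in(0,1]$ and a local coding level $f\in(0,1/2)$. There are $N$ modules of $n$ neurons, and $n\to\infty$ with
$$n^\kappa\le S\le n^{1/2-\kappa},\qquad n^\kappa\le c<N\le n^{1/\kappa}.\tag{1}$$
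Put $\ell=\ln n$. The modules form a $c$-regular graph whose second largest eigenvalue is at most $c/\ell^4$, for example the complete graph. For each neighbor $j$ of module $i$, neuron $r$ of $i$ receives one synapse from neuron $\pi_{ij}(r)$ of $j$. The $\pi_{ij}$ are arbitrary fixed bijections.

**Features and concepts.** Feature $k$ of module $i$ consists of independent Bernoulli($f$) variables $\zeta^k_{ir}$. Set $\eta^k_{ir}=(\zeta^k_{ir}-f)/\sqrt{f(1-f)}$. This variable takes two values $\eta_+>0>\eta_-$, and
$$\gamma=\mathbb E\eta^3=\eta_++\eta_->0.$$
We write $\eta_{ir}\in\mathbb R^S$ for the vector indexed by $k$.

There are $p$ concepts, with independent entries $\xi_i^\mu$. Each entry equals $0$ with probability $1-a$, and equals each $k\in\{1,\dots,S\}$ with probability $a/S$.

**Weights.** Let $v_\xi\in\mathbb R^S$ have coordinates $v_\xi^k=\mathbf 1\{\xi=k\}-a/S$. Up to a factor tending to one, the Potts couplings of [3] are
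$$J_{ij}^{kl}=\frac1{ac}\sum_{\mu=1}^p v^k_{\xi_i^\mu}v^l_{\xi_j^\mu}.\tag{2}$$
The long-range synapse from $(j,q)$ to $(i,r)$, where $q=\pi_{ij}(r)$, follows the covariance rule
$$W_{ijr}=\frac{\lambda}{ac\sqrt{f(1-f)}}\sum_\mu(\eta_{ir}\cdot v_{\xi_i^\mu})(\eta_{jq}\cdot v_{\xi_j^\mu}).\tag{3}$$
Each factor is the value of $\eta$ for that neuron in concept $\mu$, taken as zero in a quiescent module, minus its mean. The short-range weights are $g\,\eta_{ir}\cdot\eta_{iq}/n$, where
$$g=1-\epsilon,\qquad \epsilon=n^{-1/4}.$$

**Dynamics.** Fix $R>\sqrt{2/f}$. A neuron with potential $w$ fires at a rate that differs from its spontaneous rate by
$$\Phi(w)=\tfrac12\min\{R,(1+w)_+\}^2-\tfrac12 .$$
Thus $\Phi$ is $R$-Lipschitz and equals $w+w^2/2$ on $[-1,1]$.

The long-range output of the neuron is $\psi(w)\in[0,1]$. Here $\psi$ is any measurable function with $\psi=0$ for $w\le1$ and $\psi=1$ for $w\ge R-1$. Long-range input saturates at a small constant $h_0$, and $[h]$ denotes $h$ clipped to $[-h_0,h_0]$. All neurons are updated at every step:
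$$\begin{aligned}
w_{ir}(t)&=\eta_{ir}\cdot y_i(t)+[h_{ir}(t)],\\
y_i(t+1)&=\frac gn\sum_r\eta_{ir}\Phi(w_{ir}(t)),\\
h_{ir}(t+1)&=\sum_{j\sim i}W_{ijr}\,\psi\big(w_{j,\pi_{ij}(r)}(t)\big),\qquad h_{ir}(0)=0.
\end{aligned}\tag{4}$$
We parametrize the long-range strength $\lambda$ by the constant
$$U=\frac{\epsilon^2}{2\gamma\lambda}.\tag{5}$$

A module *holds* feature $k$ if $\Phi(w_r)=x_r^k:=(R^2\zeta_r^k-1)/2$ for all $r$. Its output is then exactly $\zeta^k$. A module is *silent* if its output is zero. It is *quiescent* if it is silent and $y^k<2\epsilon/\gamma$ for all $k$.

**Retrieval.** Each module active in concept 1 is cued independently with probability $\rho$. A cued module starts at $y_i=u_*e_{\xi_i^1}$, where $u_*=\sqrt{f(1-f)}R^2/2$ and $e_k$ is a coordinate vector. All other modules start at $y_i=0$. Nothing is clamped.

Let $T=\lfloor\epsilon^{-1}\ln\ln n\rfloor$. A module with $\xi_i^1=0$ is *correct* if it is quiescent throughout $[0,T]$. A module with $\xi_i^1=k\neq0$ is correct if it holds $k$ throughout $[T/2,T]$.

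**Conventions.** The letter $K$ denotes constants that depend only on fixed parameters. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\ell^KY$. An event holds with overwhelming probability (w.o.p.) if it fails with probability smaller than every power of $1/n$. Polynomially many such events may be intersected. Vector norms are Euclidean and matrix norms are operator norms. Finally,
$$\omega=S\epsilon^2\le n^{-\kappa},\qquad \sqrt{S/n}=\epsilon\sqrt\omega .$$

## III. Signal-to-noise analysis and results

We begin with a heuristic. Near the Potts capacity, the long-range input to one neuron has a signal-to-noise ratio of order $\sqrt{\ln S}/S$. No neuron can therefore make the decision alone.

The module, however, pools its inputs. If we neglect the disorder in (4), the variables $z^k=\gamma y^k/\epsilon$ obey
$$z^k(t+1)-z^k(t)=\frac\epsilon2\Big[(1-z^k(t))^2+\frac{b^k(t)}U-1+o(1)\Big],\tag{6}$$
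where $b^k$ is the Potts field generated by (2). Without input, $z=0$ is stable and its basin ends at $z=2$. The stable point and the boundary merge at $b^k=U$.

The crosstalk in $b^k$ has variance $ap/(cS^2)$. The largest of $S$ such fields therefore reaches $U$ at
$$p_c=\frac{U^2cS^2}{2a\ln S}.\tag{7}$$

**Theorem 1.** *Consider the network of Section II, with fixed $0<U<\rho<1$ and with $h_0$ small enough in terms of $f$ and $R$. Fix $\beta>0$.*

*(a) If $\beta<1$ and $p\le\beta p_c$, there is $\tau>0$ such that, with probability tending to one, at most $Nn^{-\tau}$ modules are incorrect.*

*(b) If $a<1$, $\beta>1$ and $p=\lfloor\beta p_c\rfloor$, then for every sequence $\nu_n\to0$ the probability that at most $\nu_nN$ modules are incorrect tends to zero.*

*(c) If $\beta<1$, $U\le\rho/2$ and $p\le\beta p_c\ln S/\ln(NS)$, then with probability tending to one every module is correct, and keeps its feature or remains quiescent forever.*

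For the second result we take $a=1$ and drop (3) and (4). Consider one module $i$ whose afferents display concept $\mu$. Its input is
$$h_r^\mu=\sum_{j\sim i}W_{ijr}\,\zeta^{\xi_j^\mu}_{j,\pi_{ij}(r)}.$$
The weights may be any function of all features and concepts, subject to $\sum_jW_{ijr}^2\le G^2$ for each $r$. The number $G$ only sets the scale.

We describe the module by its *response*, a measurable map $\mathcal R:\mathbb R^n\to\{0,\dots,S\}$ from a constant input to the feature eventually selected. The response may depend on the module's own features, on internal noise, and on a computation of any length. It must be independent of the concepts and of the features of the afferent modules.

Concept $\mu$ is *recalled with tolerance $\delta$* if $\mathcal R(h^\mu+u)=\xi_i^\mu$ for all $|u|\le\delta G\sqrt n$.

**Theorem 2.** *Assume (1), $a=1$, $p\ge S$ and $0<\delta\le1$. For all such weights and responses, the expected fraction of concepts recalled with tolerance $\delta$ is at most*
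$$\frac{\ell^K}{\delta^2}\Big(\frac cp+\frac1{\sqrt S}\Big).\tag{8}$$
*Moreover, there is a constant $K'$ with the following property. If $c\ge S$ and $\ell^{K'}S^{-1/4}\le\delta\le1$, the largest $p$ for which this fraction can reach $1/2$ is $c/\delta^2$ up to powers of $\ell$. The Hebbian module of Section II attains this order.*

In particular, at a load of order $p_c$ the tolerance of every such module tends to zero.

## IV. Cavity analysis of a module

We omit the module index and let $\eta$ be the $n\times S$ matrix with rows $\eta_r$. For a small constant $\beta_0$, w.o.p.
$$\Big\|\frac{\eta^{\mathsf T}\eta}n-I\Big\|+\frac{|\eta^{\mathsf T}\mathbf 1|}n\prec\epsilon\sqrt\omega,\qquad \|\eta_E\|^2\le\frac n{2R}\tag{9}$$
for all sets $E$ of at most $\beta_0n$ rows. These are standard bounds for matrices with independent bounded entries [14, Theorems 4.4.5 and 4.6.1], with a union bound over $E$.

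### A. Local attractors

Put $u_0=1/(4\eta_+)$. The module is *captured* by $k$ when $|y-ue_k|\le h_0$ for some $u\in[u_0,u_*]$.

**Lemma 1.** *If $h_0$ is small enough, then w.o.p. the following holds for all $k$ and all inputs. A module captured by $k$ holds $k$ within $\ell^2$ steps. A module that holds $k$ does so forever.*

*Proof.* Consider the nondecreasing function
$$\varphi(u)=\mathbb E\,\eta\Phi(u\eta)=\sqrt{f(1-f)}\,[\Phi(u\eta_+)-\Phi(u\eta_-)].$$
The choice of $R$ gives $u_*\eta_+>R-1$ and $u_*\eta_-<-1$, so $\varphi=u_*$ near $u_*$. For $0\le u\le(R-1)/\eta_+$ we have $\varphi(u)\ge u+\gamma u^2/2$, and beyond that point $\varphi$ is concave. Hence $\varphi(u)>u$ on $(0,u_*)$, and a bounded number of iterations sends $[u_0,u_*]$ to $u_*$.

The vector $\Phi(u\eta^k)$ is a bounded linear combination of $\mathbf 1$ and $\eta^k$. Thus (9) gives
$$|y(t+1)-\varphi(u)e_k|\le2R\big(|y(t)-ue_k|+h_0\big)+o(1).$$
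After a bounded number of steps, $d=y-y_*$ has norm at most $Kh_0$, where $y_*=g\eta^{\mathsf T}x^k/n$.

Separating row $r$ from $y_*$ and applying Hoeffding's inequality gives $\eta_r\cdot y_*=u_*\eta_r^k+o(1)$ for all $r$, w.o.p. These values lie at distance at least $2m$ from $[-1,R-1]$, for a constant $m>0$.

Take $h_0<m$. A neuron with $\Phi(w_r)\ne x_r^k$ must then have $|\eta_r\cdot d|\ge m$. The set $E$ of such neurons has size at most $2n|d|^2/m^2\le\beta_0n$, and so
$$|d(t+1)|\le\frac Rn\|\eta_E\|^2|d(t)|\le\tfrac12|d(t)|.$$
Once $|d|<m/(\eta_+\sqrt S)$, the set $E$ is empty. From the next step on, $d=0$. ∎

### B. Reduced equations

An input is *admissible* if $h_r(t)=\eta_r\cdot H_r(t)$ for $t\le n$, where the vectors $H_r(t)$ are nonrandom and
$$H_r^k(t)\prec\epsilon^2\sqrt S,\qquad b^k(t):=\frac1{\lambda n}\sum_rH_r^k(t)\prec1 .$$
Then $|H_r|\prec\omega$, so w.o.p. $h_r\prec\omega$ and clipping is inactive. In the rest of this section the input is admissible and $y(0)=0$.

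For an array $X=(X_r)_{r\le n}$ of vectors in $\mathbb R^S$, define
$$F(X)=\frac gn\sum_r\eta_r\Phi(\eta_r\cdot X_r).$$
Let $\bar F(X)$ be its mean for fixed $X$, and put $Z=F-\bar F$. The dynamics is $y(t+1)=F(y(t)+H(t))$. Let $\Pi_k$ set coordinate $k$ to zero.

W.o.p., for all arrays $X,X'$ of the form $y+H(t)$ or $y+\Pi_kH(t)$ with $|y|\le1$,
$$|Z(X)-Z(X')|\prec\epsilon\sqrt\omega\,\max_r|X_r-X'_r|+n^{-10}.\tag{10}$$
To see this, fix $X,X'$ and a unit vector $e$, and put $D_0=\max_r|X_r-X_r'|$. Then $e\cdot(Z(X)-Z(X'))$ is an average of independent centered variables of subexponential norm at most $KD_0$. By Bernstein's inequality, its modulus exceeds $\ell D_0\sqrt{S/n}$ with probability at most $2e^{-S\ell^2/K}$. This allows a union bound over $n^{-11}$-nets for $y,y',e$, which have size $e^{KS\ell}$.

Suppose next that all coordinates of $y$ are $\prec\epsilon$, except possibly one of modulus at most $u_0$. For fixed $y$, the variable $\eta_r\cdot X_r$ lies in $[-1,1]$ w.o.p., and there $\Phi$ is quadratic. Therefore
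$$\bar F^l(X)=\frac gn\sum_r\Big[X_r^l+\frac\gamma2(X_r^l)^2\Big]+O(n^{-11}).\tag{11}$$

Call a vector *$M$-small* if its coordinates are $\prec\epsilon$ in modulus and are bounded above by $(M+o(1))\epsilon/\gamma$. For $M$-small $y,y'$, equations (10) and (11) give
$$|F(y+H)-F(y'+H)|\le\Lambda|y-y'|+n^{-9},\qquad\Lambda=1+(M-1+o(1))\epsilon.\tag{12}$$

The Euclidean bound (10) is too weak to control single coordinates, so we remove one feature at a time. Fix $k$ and define
$$\hat y(0)=0,\qquad \hat y(t+1)=\Pi_kF(\hat X(t)),\qquad \hat X=\hat y+\Pi_kH .$$
This trajectory is independent of column $k$ of $\eta$. Put $D=|\Pi_ky-\hat y|$.

W.o.p., whenever $|y^k|\le u_0$ and both $\Pi_ky$ and $\hat y$ are $M$-small,
$$y^k(t+1)=g\Big[y^k+\frac\gamma2(y^k)^2+\lambda b^k\Big]+O_\prec\big(\epsilon\sqrt\omega\,(\epsilon+|y^k|+D)\big),\tag{13}$$
$$D(t+1)\le\Lambda D+O_\prec\big(\epsilon\sqrt\omega\,(\epsilon+|y^k|)\big),\tag{14}$$
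with the right sides evaluated at time $t$.

For the proof put $X=y+H$, so that $\max_r|X_r-\hat X_r|\le|y^k|+D+O_\prec(\epsilon\sqrt\omega)$. Since (11) acts on each coordinate separately, (14) follows from (10). For (13), use $\bar F^k(\hat X)=0$ to write
$$F^k(X)=\bar F^k(X)+[Z^k(X)-Z^k(\hat X)]+F^k(\hat X).$$
The first term is given by (11), where $(H_r^k)^2\prec\epsilon^2\omega$. The second is bounded by (10). Given the other columns, the third is a sum of independent centered terms. Hoeffding's inequality bounds it by $O_\prec(n^{-1/2}(|\hat y|+\omega))=O_\prec(\epsilon^2\sqrt\omega)$.

**Lemma 2.** *Fix $M>0$. W.o.p. the following holds for every $t_0\le T$, and for every $t_0\le n$ if $M<1$. Suppose $z^k(t)\le M$ for all $k$ and all $t\le t_0$. Then (6) holds uniformly in this range, $z^k\prec1$, and $\max_r|w_r(t)|=o(1)$.*

*Proof.* Choose $K_0\ge1$ with $|b^k|\le\ell^{K_0}$. We show by induction, for all $k$ together, that $z^k\ge-\ell^{K_0}$ and $D\le\epsilon\omega^{1/4}$.

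Under these bounds $y$ and $\hat y$ are $M$-small. In both time ranges $\sum_{t\le t_0}\Lambda^t\prec\epsilon^{-1}$. Thus (14) gives $D\prec\epsilon\sqrt\omega$, and (13) becomes (6). The increments in (6) are $o(1)$, and they are positive when $z^k\le-\ell^{K_0}/2$. This closes the induction.

Now let $\check y$ be the trajectory with neuron $r$ omitted from $F$. It is independent of $\eta_r$. The omitted term has norm at most $K\sqrt S/n$, so (12) gives $|y-\check y|\prec\sqrt S/(n\epsilon)$ by the same induction. Hoeffding's inequality then yields
$$\eta_r\cdot y\prec|\check y|+\frac S{n\epsilon}\prec\sqrt\omega.\qquad∎$$

### C. The threshold

Fix $\theta\in(0,1)$. On a time interval, call feature $k$

- *low* if $\epsilon\sum_t\big(b^k(t)-(1-\theta)U\big)_+\le1/\ell$;
- *high* if $\epsilon\sum_t\Delta(t)\le1/\ell$, where $\Delta(t)=\big((1+\theta)U-b^k(t)\big)_+$.

**Lemma 3.** *The following statements hold w.o.p.*

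*(i) If all features are low on $[0,t_0]$, with $t_0\le n$, the module is quiescent on that interval, and $z^k\le M_\theta:=1-\sqrt\theta/2$ for all $k$.*

*(ii) If $k$ is high on $[0,T]$ and the other features are low, the module is captured by $k$ within $K/\epsilon$ steps and is silent until then.*

*(iii) Capture in (ii) still occurs if arbitrary vectors of norm at most $\theta'\epsilon^2\sqrt n$ are added to the input, where $\theta'>0$ is a constant.*

*Proof.* (i) Apply Lemma 2 up to the first time some $z^k$ exceeds $M_\theta$. While $z^k\in[1-\sqrt{\theta/2},M_\theta]$, the bracket in (6) is at most $(b^k-(1-\theta)U)_+/U$. Any excursion into this interval therefore gains only $o(1)$, and cannot cross it.

(ii) Apply (i) to the module without feature $k$. It shows that $\hat y$ is $M_\theta$-small and that the potentials of that module are $o(1)$. Stop the full module when $|y^k|>u_0$ or $D>(1-M_\theta)\epsilon/(2\gamma)$. Until then, (13) and (14) hold with $\Lambda<1$.

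Write $z=z^k$. Since $(1-z)^2+\theta\ge\theta(1+z^2)/3$, equation (13) gives
$$z(t+1)-z(t)\ge\frac{\theta\epsilon}7(1+z^2)-\frac{\epsilon\Delta(t)}{2U}.$$
It also gives $|z(t+1)-z(t)|\le|z|/4+o(1)$, because $\gamma u_0\le1/4$. By the mean value theorem,
$$\begin{aligned}
\arctan z(t+1)-\arctan z(t)&\ge\epsilon/K-K\epsilon\Delta(t),\\
\operatorname{arsinh}z(t+1)-\operatorname{arsinh}z(t)&\ge\epsilon(1+|z|)/K-K\epsilon\Delta(t).
\end{aligned}\tag{15}$$

The first inequality shows that $z\ge-o(1)$ and that we stop within $K/\epsilon$ steps. The second shows that $\sum_t(\epsilon+|y^k|)\le K\ell$ up to that time. Hence (14) gives $D\prec\epsilon\sqrt\omega$. We therefore stop with $u_0<y^k\le2u_0$ and $|\Pi_ky|=o(1)$, which is capture.

Up to that time $|\eta_r|D\prec\omega$. Thus $w_r=y^k\eta_r^k+o(1)<1$, and the module is silent.

(iii) The perturbation adds a vector of norm at most $2R\theta'\epsilon^2$ to each update of $y$. Keep $\hat y$ unperturbed. For small $\theta'$ the inequalities (15) persist, and $D$ gains at most $K\theta'\epsilon$ in total. The stopping argument again ends in capture. ∎

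## V. The global network

### A. Fields

Fix an uncued module $i$. Condition on the cue, on concept 1, and on the features and concept entries of all other modules. Drive $i$ with any afferent outputs $\psi_j(t)\in[0,1]^n$ that are determined by these data. Then $h_r=\eta_{ir}\cdot H_r$, with $H$ independent of the features of $i$.

Let $V$ be the $p\times cS$ matrix with rows $(v_{\xi_j^\mu})_{j\sim i}$. Put
$$o_j=\frac{\eta_j^{\mathsf T}\psi_j}{n\sqrt{f(1-f)}},\qquad \mathbf o=(o_j)_{j\sim i}.$$
Equation (3) gives
$$b^k(t+1)=\sum_{j,l}J_{ij}^{kl}o_j^l(t)=\sum_\mu v^k_{\xi_i^\mu}d_\mu(t),\qquad d=\frac{V\mathbf o}{ac}.\tag{16}$$
The terms with $\mu\ge2$ form the *noise*. They are conditionally independent and centered, with total variance at most $(a/S)|d|^2$.

The rows of $V$ are independent, have squared norm at most $2c$, and have covariance at most $(a/S)I$. The matrix Chernoff inequality [15] says that, for $B\ge ap/S$ and $0<x\le1$,
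$$\mathbb P\big(\|V\|^2>(1+x)B\big)\le cS\,e^{-x^2B/(6c)}.$$
Consequently, w.o.p.,
$$\|V\|^2\le(1+o(1))(ap/S+c\ell^4).\tag{17}$$

Assume $p\le\beta p_c$ for a fixed $\beta$, so that $\|V\|^2\le KcS/\ell$. By (9), $|o_j|\le K$ for every output. Thus both the summands and the variance in (16) are bounded, and Bernstein's inequality gives $b^k\prec1$.

The quantity $H_r^k/\lambda$ has the same form, with $o_j$ replaced by $\eta_{jq}\psi_{jq}/\sqrt{f(1-f)}$, where $q=\pi_{ij}(r)$. Its summands are bounded because $\|v_\xi\|_1\le2$, and its variance is at most $KS$. Hence the input is admissible w.o.p.

The *ideal* output of module $j$ is $\zeta_j^{\xi_j^1}$, or zero if $\xi_j^1=0$. In the first case $|o_j-e_{\xi_j^1}|\prec\sqrt{S/n}$. By Lemma 1, cued modules always have their ideal output.

Call a time *regular* if all but $2c/\ell^3$ afferents have zero or ideal output. W.o.p. the numbers of active and of cued afferents are $(1+o(1))ac$ and $(1+o(1))\rho ac$. Also, every other concept shares $O_\prec(1+c/S)$ active afferent features with concept 1. At regular times, therefore,
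$$d_1\ge\rho-o(1),\qquad|\mathbf o|^2\le(1+o(1))ac,\qquad\max_{\mu\ge2}|d_\mu|\le K/\ell^3 .$$
By (17), the noise then has variance at most $(1+o(1))\beta U^2/(2\ln S)$. For fixed $x>0$, Bernstein's inequality gives
$$\mathbb P(|\text{noise}|>xU)\le S^{-x^2/\beta+o(1)}.\tag{18}$$

### B. Below capacity

*Proof of Theorem 1(a).* Choose $\theta$ with $(1-\theta)^2>\beta$ and $(1+\theta)U<\rho$.

A module with $\xi_i^1=0$ is *faithful* as long as it stays quiescent. A module with $\xi_i^1=k\ne0$ becomes unfaithful if it emits before capture by $k$, or if it is not captured by $k$ by time $T/4$. By Lemma 1, a module that is faithful through time $T$ is correct.

For each uncued $i$, run the *cavity network*, in which the output of $i$ is set to zero. Record the outputs of its afferents until more than $c/\ell^3$ of them are unfaithful, or until time $T$. From then on, replace them by the ideal outputs. The resulting sequence meets the condition of Section V A.

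A faithful afferent spends at most $\ell^2$ steps between zero and ideal output. There are thus at most $\ell^5$ irregular times, and they contribute $O_\prec(\epsilon)$ to the sums that define low and high features.

For the regular times, we use (18) and apply Markov's inequality to the number of threshold violations. Since $\epsilon T\prec1$ and $b^k\prec1$, all wrong features are low and the right one, if there is one, is high, except with probability
$$S^{1-(1-\theta)^2/\beta+o(1)}+S^{-(\rho/U-1-\theta)^2/\beta+o(1)}.\tag{19}$$

Let $X_0$ be the set of modules for which this fails, or for which the conclusion of Lemma 3 fails under the recorded input. For some $\tau>0$, Markov's inequality gives $|X_0|\le Nn^{-\tau}/2$ with probability tending to one.

Enlarge $X_0$ to a set $X$ by repeatedly adding any module with more than $c/\ell^3$ neighbors in the current set. We claim that $|X|\le2|X_0|$. Otherwise an intermediate set $Y$ of size $2|X_0|$ would have average internal degree at least $c/\ell^3$. The eigenvalue assumption bounds that degree by $c|Y|/N+c/\ell^4$, a contradiction.

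Finally, every $i\notin X$ is faithful, by induction on time. Cued modules are covered by Lemma 1. For an uncued $i$, the true and cavity networks agree until $i$ first emits. By the induction hypothesis at most $c/\ell^3$ of its afferents are unfaithful, so its true input is the recorded one. It therefore stays quiescent, or is silently captured by the right feature, as required. After capture, Lemma 1 applies whatever the input. ∎

*Proof of Theorem 1(c).* At this load (18) holds with $NS$ in place of $S$. Also $\rho/U-1-\theta\ge1-\theta$. A union bound over modules and features shows that $X_0$ is empty with probability tending to one.

The same union bound shows that the constant fields produced by ideal outputs are below $(1-\theta)U$ in all modules with $\xi_i^1=0$. By Lemma 3(i), these modules remain quiescent and $M_\theta$-small until time $n$.

After time $T$ their input is constant, and (12) holds with $\Lambda\le1-\epsilon/K$. Hence $|y(n)-y(n-1)|\le n^{-8}$. Using (12) again, induction gives $|y(t)-y(n-1)|\le n^{-7}$ for all $t\ge n$. These modules thus remain quiescent, and the others keep their features by Lemma 1. ∎

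### C. Above capacity

*Proof of Theorem 1(b).* Put $\nu=\sqrt{\nu_n}$ and choose $\theta\in(0,1)$ with $1+\theta<\sqrt\beta$. For a module with $\xi_i^1=0$, use the unmodified cavity outputs. Let $Q_i$ be the event that at most $\nu c$ of its afferents are incorrect in the cavity network, and that the module driven by these outputs is quiescent on $[0,T]$.

If at most $\nu^2N$ modules are incorrect, at most $\nu N$ modules have more than $\nu c$ incorrect afferents. Apart from an event of vanishing probability, $Q_i$ then occurs for $(1-a-o(1))N$ modules. By Markov's inequality, it suffices to show $\mathbb P(Q_i)\to0$ uniformly in $i$.

*Step 1: some ideal field exceeds the threshold.* Let $b_\circ^k$ and $d_\mu^\circ$ be the values in (16) for ideal outputs. Given those outputs, the $d^\circ_\mu$ with $\mu\ge2$ are independent, identically distributed and centered. Their variance is $(1+o(1))/(cS)$, and w.o.p. they are bounded by $n^{-\kappa/2}$.

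Given also $(\xi_i^\mu)_\mu$, the $S$ sums $\sum_{\mu\ge2:\,\xi_i^\mu=k}d_\mu^\circ$ are independent. Each has variance $(1+o(1))\beta U^2/(2\ln S)$. They differ from the $b_\circ^k$ by a common term that tends to zero in probability.

We now use Kolmogorov's lower exponential inequality [16]. It states that a sum of independent centered terms with total variance $\sigma^2$, each bounded by $o(\sigma/x)$, exceeds $x\sigma$ with probability at least $e^{-(1+o(1))x^2/2}$ as $x\to\infty$. After a negligible truncation it gives
$$\max_kb_\circ^k\ge(\sqrt\beta-o(1))U$$
with probability tending to one.

*Step 2: a few incorrect afferents cannot cancel it.* Choose $k_*$ with probability proportional to $\exp(\ell^2b_\circ^k)$, as in the exponential mechanism of [17]. With probability tending to one, $b_\circ^{k_*}\ge(1+\theta)U$.

Return to the conditioning of Section V A. Changing one $\xi_i^\mu$ changes the selection probabilities by a factor $1+o(1)$. Hence $\mathbb E|v^{k_*}_{\xi_i^\mu}|\le3/S$.

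Suppose at most $\nu c$ afferents are incorrect, and let $t\in[T/2,T]$. By (17), $d'=d(t)-d^\circ$ satisfies $|d'|^2\le K\nu S/\ell$. Split its coordinates at modulus $\sqrt\nu/\ell$.

- By Bernstein's maximal inequality, the small coordinates change all $S$ fields by at most $K\sqrt\nu$ in expected maximum.
- The large coordinates have total modulus at most $K\sqrt\nu S$, so they change field $k_*$ by at most $K\sqrt\nu$ in expectation.

The term $\mu=1$ is $O(1/S)$. Thus $\mathbb E|b^{k_*}(t+1)-b_\circ^{k_*}|\to0$, uniformly in $t$.

*Step 3: the module leaves the quiescent region.* Take a window of $K_1/\epsilon$ steps inside $(T/2,T]$, where $K_1$ is a large constant. By Step 2, the sum $\epsilon\sum_t\Delta(t)$ for feature $k_*$ over this window tends to zero in probability.

On $Q_i$, Lemma 2 applies with $M=2$, and it yields the first inequality in (15). Over the window, $\arctan z^{k_*}$ would then increase by more than $\pi$. This is impossible, so $\mathbb P(Q_i)\to0$. ∎

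## VI. Information and tolerance

The idea behind Theorem 2 is that the weights carry little information about the afferent features. A small change in those features therefore makes them independent of the weights, and the input then says nothing about the concept. Because the weights can have very different sizes, we do this one scale at a time.

### A. Arbitrary learning rules

*Proof of (8).* Set $G=1$, omit $i$, and relabel the afferent neurons so that $\pi_{ij}(r)=r$. Condition on the concepts, the response and the module's own features. The afferent bits $\zeta_{jr}^l$ remain independent.

We may assume three facts that hold w.o.p. for $p\ge S$:

- $\|V\|^2\prec p/S+c$, by (17);
- each column of $V$ has squared norm $\prec p/S$;
- each label $\xi_i^\mu$ occurs $O_\prec(p/S)$ times.

Round the weights toward zero to multiples of $1/(cS)$. This changes each input by at most $1/S$. For the rounded weights,
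$$h_r^\mu=\chi_r+\sum_jW_{jr}\,v_{\xi_j^\mu}\cdot\zeta_{jr},\qquad\chi_r=\frac1S\sum_{j,l}W_{jr}\zeta_{jr}^l .$$

Rank the synapses of each neuron by decreasing $|W_{jr}|$. For $0\le s\le s_*=\lfloor\log_2c\rfloor$, *layer $s$* consists of the ranks $2^s,\dots,2^{s+1}-1$. In this layer $W_{jr}^2\le2^{-s}$.

Let $\zeta''$ be a fresh independent copy of the afferent features. For $-1\le s\le s_*$, define
$$\chi_r^s=\chi_r+\sum_{\text{layers}>s}W_{jr}\,v_1\cdot\zeta''_{jr},\qquad
h_r^{\mu,s}=\chi_r^s+\sum_{\text{layers}\le s}W_{jr}\,v_{\xi_j^\mu}\cdot\zeta_{jr}.$$
Then $h^{\mu,s_*}=h^\mu$, while $h^{\mu,-1}=\chi^{-1}$ does not depend on $\mu$. Let $\mathcal W_2$ denote the quadratic transport distance between laws. We claim that
$$\frac1{pn}\sum_\mu\mathcal W_2^2\big(h^{\mu,s},h^{\mu,s-1}\big)\prec\frac cp+\frac1{\sqrt S}.\tag{20}$$

Let $\Theta$ consist of $\chi^s$ together with the positions and values of the weights in layers $\le s$. Each $\chi_r^s$ is a multiple of $1/(cS^2)$ of modulus at most $2c$. The entropy of $\Theta$ is therefore at most $K2^sn\ell$.

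Condition on $\Theta$ and on the feature bits at the synapses in layers $<s$. Reveal the bits of layer $s$ one at a time; there are at most $2^snS$ of them. Let $f+m_e$ be the conditional probability that bit $e$ equals one. The chain rule for relative entropy and Pinsker's inequality give
$$2\,\mathbb E\sum_em_e^2\le I(\zeta;\Theta)\le K2^sn\ell.\tag{21}$$

Generate each bit together with a Bernoulli($f$) bit $\zeta'_e$, using a common uniform variable. The bits $\zeta'$ are independent of each other and of everything we conditioned on. Moreover,
$$\zeta_e-\zeta'_e=m_e+M_e,$$
where the $M_e$ are martingale differences with conditional variance at most $|m_e|$.

Replace $\zeta$ by $\zeta'$ in layer $s$ of $h^{\mu,s}$, keeping $\chi^s$ fixed. The law of $v_l\cdot\zeta'_{jr}$ does not depend on $l$. For each $\mu$, the result therefore has the law of $h^{\mu,s-1}$. It remains to bound the cost of this coupling.

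The terms $m_e$ contribute at most
$$\frac2{pn}\,2^{-s}\|V\|^2\,\mathbb E\sum_em_e^2\prec\frac1S+\frac cp .$$
The terms $M_e$ are orthogonal. By the bound on the columns of $V$, the Cauchy–Schwarz inequality and (21), they contribute
$$O_\prec\Big(\frac{2^{-s}}{nS}\,\mathbb E\sum_e|m_e|\Big)\prec\frac{2^{-s}}{nS}\sqrt{2^snS\cdot2^sn}=\frac1{\sqrt S}.$$
This proves (20).

There are $O(\ell)$ layers. By the triangle inequality, each original input $h^\mu$ can be coupled to $\chi^{-1}$ so that
$$\frac1{pn}\sum_\mu\mathbb E|h^\mu-\chi^{-1}|^2\prec\frac cp+\frac1{\sqrt S}.$$

If $\mu$ is recalled with tolerance $\delta$, then either $|h^\mu-\chi^{-1}|>\delta\sqrt n$ or $\mathcal R(\chi^{-1})=\xi_i^\mu$. Markov's inequality bounds the average probability of the first event by a quantity of the form (8). The law of $\chi^{-1}$ does not depend on $\mu$, so the average probability of the second event is at most the largest label frequency, which is $O_\prec(1/S)$. ∎

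### B. Hebbian learning attains the bound

Choose $K'$ large enough that the second term of (8) is below $1/4$. Recall of half the concepts then requires $p\prec c/\delta^2$. The case $p<S$ satisfies this bound too, since $S\le c$.

For the lower bound, take the module of Section II with $U=1/2$ and $p\le p_c/2$. Its response is the feature it eventually holds when started at $y=0$, or $0$ if there is none. Hoeffding's inequality in (3) shows that w.o.p. we may take
$$G=K\ell\epsilon^2\sqrt{p/c}.$$
On the exceptional event we set the weights to zero.

When all afferents display the concept, the signal in (16) is $1-o(1)$. By (18), with probability tending to one the right feature is high and the others are low. Lemmas 3(iii) and 1 then give recall under all perturbations of norm at most $\theta'\epsilon^2\sqrt n$. The tolerance is thus at least $\sqrt{c/p}/(K\ell)$.

Take $p=\lfloor c/(\delta^2\ell^4)\rfloor$, which is at most $c\sqrt S\le p_c/2$. This completes the proof of Theorem 2. ∎

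*Remark.* The exponent $1/2$ in (1) cannot be raised for this wiring. Suppose $a=1$ and the tolerance is at least an inverse power of $n$. Rounding leaves at most $e^{Knc\ell}$ choices of weights. Each choice matches half of the labels with probability at most $2^pS^{-p/2}$. Hence $p\le Knc$, which is below $p_c$ once $S\gg\sqrt{n\ln n}$.

## VII. Discussion

The two earlier estimates of multimodular capacity correspond to different sensitivities. A module that must ignore perturbations of a fixed relative size is limited by the number of synapses per neuron, as in [2]. In the setting of Theorem 2, no learning rule or local computation changes this. A nearly critical module can instead act on a signal that none of its neurons detects individually. It then behaves as a Potts unit and reaches the quadratic law of [3], with the threshold (5) set by the basin of the quiescent state.

At $U=1/2$, the constant in (7) is half of the one in the limiting formula of [3]. That formula is evaluated at a solution in which about half of the active units are retrieved, which halves the crosstalk. We require the whole concept.

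The results have three main limitations.

- Theorem 1 concerns completion from rest. By Lemma 1, a module placed in a wrong attractor stays there, so the spurious feature combinations found in [2] remain stable.
- The proof uses the dead zone of $\psi$ to make the cavity comparison exact, and the saturation $h_0$ to protect active modules from feedback. We have not shown that either can be removed.
- Theorem 2 is proved only for $a=1$, and it determines the optimal capacity only for tolerances above roughly $S^{-1/4}$. Whether the law $c/\delta^2$ remains optimal all the way to the Potts capacity is open.
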